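# On the Doubly Exponential Running Time of Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play is the learning rule under which each player keeps choosing a best response to the observed frequencies of the opponent's actions. When interests are identical these frequencies approach Nash equilibrium, but it is known that exponentially many rounds may pass before any equilibrium action is played. We show that the true worst case is *doubly* exponential. There are symmetric $n\times n$ common payoff games, with payoffs in $\{0,\dots,127\}$ and a unique Nash equilibrium, in which fictitious play avoids the equilibrium action for $2^{2^{\Omega(n)}}$ rounds whenever both players break ties in the same way. With payoffs of magnitude $O(n)$ this happens without any ties. We also prove a matching upper bound of $2^{2^{O(n)}}$ rounds. Finally, we show that in common payoff games with several equilibria it is undecidable whether fictitious play reaches the best one.

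## 1 Introduction

Nash equilibrium is easiest to defend when players can find it by a procedure that asks little of them. The classical candidate is Brown's *fictitious play (FP)* [7], in which a player only counts the past actions of the opponent and responds optimally to the counts. The most favorable setting for such a procedure would seem to be one where both players always receive the same payoff. An equilibrium can then be found by looking up the largest entry of the payoff matrix, and FP is guaranteed to approach the set of equilibria [14].

Brandt, Fischer, and Harrenstein [6] proposed to test such guarantees by counting the rounds until FP first plays an action that belongs to some equilibrium. A lower bound on this number does not depend on how the distance between strategies is measured. They obtained exponential lower bounds for several classes of games, and compared FP in this respect to the Simplex method. Their bound for identical interests uses exponentially small payoff differences, and they asked whether constant payoffs would do. Later work has strengthened the bound [2, 16]. To our knowledge, however, all published bounds use unboundedly many payoff values or exponentially small differences, and all are singly exponential in the size of the game.

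In this paper, we determine the worst case for two-player common payoff games with $n$ actions: it is $2^{2^{\Theta(n)}}$ rounds. The lower bound holds for constant payoffs, which answers the above question, and for games with a unique equilibrium. The comparison with the Simplex method turns out to be literal. Our games force the empirical frequencies to travel along a Klee–Minty cube, and the number of rounds has to *double* exponentially many times along the way.

The upper bound concerns the first action of *some* equilibrium. For the equilibrium that FP actually converges to, we show that there is no computable bound at all.

## 2 Related Work

FP approaches equilibrium in constant-sum games [17] and in games with identical interests [14], but not in general [18]. For constant-sum games, Daskalakis and Pan [9], Wang [20], and Abernethy et al. [1] have shown that it can be slower than Karlin had conjectured. For regular potential games, Swenson and Kar [19] established fast asymptotic convergence of the continuous-time process, with constants that depend on the instance.

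Two results are closest to ours. Panageas et al. [16] gave $n\times n$ common payoff games, with payoffs of magnitude $O(n)$, in which FP needs $2^{\Omega(n\log n)}$ rounds under every tie-breaking rule. Anagnostides et al. [2] extended this bound to regularized learning, and also proved a bound for FP that is doubly exponential in the number of *players*. The payoff table of their game has exponential size, so this bound is singly exponential in the size of the table. In both constructions, play follows an improving path of action profiles. Such a path cannot be longer than the number of distinct payoffs, so constant payoffs call for a different mechanism.

We use several known ideas. That the payoff of the empirical frequencies almost never decreases is the key observation of Monderer and Shapley [14]. Polytopes with exponentially large planar shadows go back to Murty [15], and Gärtner et al. [11] showed that the cube of Klee and Minty [12] has such a shadow. Bach et al. [4] combined a shadow on a parabola with a quadratic objective to obtain exponential lower bounds for the active-set method. Actions whose only purpose is to destroy unwanted equilibria are familiar from hardness proofs (e.g., [8]), and the rounding of approximate equilibria in Section 4.2 is standard (cf. [10]). Undecidability was shown for the replicator dynamics in general matrix games by Andrade et al. [3].

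## 3 Preliminaries

A *common payoff game*, or simply a *game*, is given by an integer matrix $P$. One player chooses a row, the other a column, and both receive the corresponding entry. The game is *symmetric* if $P=P^{\mathsf T}$. We identify actions with unit vectors and write $P(x,y)=x^{\mathsf T}Py$. The weight that a vector $x$ puts on an action $a$ or a set $S$ is $x(a)$ or $x(S)$, and $\Delta(S)$ is the set of probability distributions on $S$. The norm $\|\cdot\|$ is the maximum norm.

A pair of distributions is a *Nash equilibrium* if each is a best response to the other. An *equilibrium action* of a player is an action that this player uses with positive probability in some Nash equilibrium.

A *learning sequence* is a sequence of pairs $(x^t,y^t)$ with $x^0=y^0=0$, $x^{t+1}=x^t+a$, and $y^{t+1}=y^t+a'$, where the actions $a$ and $a'$ maximize the *scores* $P(a,y^t)$ and $P(x^t,a')$. It is *tie-free* if these maximizers are unique for all $t\ge1$. In a symmetric game, a learning sequence is *symmetric* if $x^t=y^t$ for all $t$. This is the case whenever the players start with the same action and use the same deterministic tie-breaking rule, for example the lexicographic one. A *run from initial scores $b$* is a sequence of actions in which each action maximizes $b(a)+P(a,x)$, where $x$ counts the preceding actions. None of these notions is affected by adding a constant to all payoffs or to all initial scores.

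We will twice use the edges of a loopless directed graph as actions. For a vertex $v$, let $\partial_v(x)$ be the weight of the edges entering $v$ minus that of the edges leaving $v$, and let $D(x,y)=-\sum_v\partial_v(x)\partial_v(y)$. If $x$ counts the edges of a walk from $v_0$ to $v$, then for every edge $e$,
$$D(e,x)-\partial_{v_0}(e)=-\partial_v(e).\tag{1}$$
The right-hand side is $1$ if $e$ leaves $v$, and at most $0$ otherwise.

## 4 Results

We first prove the lower bound and then the upper bound. Afterwards we turn to the question of which equilibrium is reached.

### 4.1 Games with Constant Payoffs

**Theorem 1.** *For every $k$ there is a symmetric common payoff game with $O(k)$ actions, payoffs in $\{0,\dots,127\}$, and a unique Nash equilibrium, which has an action $a^0$ such that no symmetric learning sequence starting with $a^0$ plays an equilibrium action in its first $2^{2^k}$ rounds. If payoffs of magnitude $O(k)$ are allowed, the learning sequence starting with $(a^0,a^0)$ can in addition be made tie-free, and hence unique.*

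To see the idea, let two players name odd integers $i$ and $j$ between $-N$ and $N$, and receive $2(i+j)-(i-j)^2/2$. A best response exceeds the opponent's mean by about $2$. Under FP the mean therefore grows logarithmically, and it takes $2^{\Omega(N)}$ rounds to get from the middle to the top. Expected payoffs depend only on the first two moments of the strategies, and the polygon of possible moments is a shadow of a Klee–Minty cube of dimension $\log_2N$. We will represent this cube with $O(\log N)$ actions.

Three things are needed for this. A quadratic penalty keeps symmetric play close to the cube. Additional actions, called guards, remove the equilibria that the penalty creates. Finally, all large and small numbers must be generated from constant payoffs. We begin by showing that a binary counter can install large initial scores.

**Lemma 1.** *Let $R$ be a symmetric game with action set $A$ and all payoffs at least $9$. Let $b\in\mathbb Z^A$ satisfy $\max b=0$ and $\min b>-2^\ell$. By adding $O(\ell)$ actions, with new payoffs in $\{-13,\dots,8\}$, one can extend $R$ to a symmetric game with the same Nash equilibria and the following property. Every symmetric learning sequence starting with a certain new action $a^0$ plays new actions, without ties, for at least $2^\ell$ rounds, and then continues as a run of $R$ from initial scores $b$.*

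*Proof.* Consider the graph on the vertices $0,\dots,\ell+1$ with an edge $\mathit{tick}$ from $0$ to $1$, edges $\mathit{set}_i$ from $i$ to $0$ for $1\le i\le\ell+1$, and edges $\mathit{carry}_i$ from $i$ to $i+1$ for $1\le i\le\ell$. Let $\mathit{bit}_i(x)=x(\mathit{set}_i)-x(\mathit{carry}_i)$, where the second term is absent for $i=\ell+1$. The new actions are $a^0$, the edges, and one guard for each of the linear forms $f\in\{\pm\partial_v,\pm\mathit{bit}_i\}$.

Write $-b(a)=\sum_{i=1}^{\ell}b_i(a)2^{\ell-i}$ in binary. Let $\beta(a,\mathit{set}_i)=-b_i(a)$ for $i\le\ell$, $\beta(a,\mathit{set}_{\ell+1})=4$, and $\beta(a,e)=0$ for all other edges. Let $\iota(\mathit{tick})=2$, $\iota(\mathit{set}_i)=-1$, and $\iota(\mathit{carry}_i)=0$. The payoffs are given in Figure 1. Action $a^0$ is strictly dominated by $\mathit{tick}$, so it is never a best response.

| | edge $e'$ | guard $f'$ | $a'\in A$ | $a^0$ |
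|---|---|---|---|---|
| edge $e$ | $2D(e,e')-\sum_i\mathit{bit}_i(e)\mathit{bit}_i(e')$ | $6f'(e)$ | $\beta(a',e)$ | $\iota(e)-8$ |
| guard $f$ | $6f(e')$ | $7$ | $8$ | $-13$ |
| $a\in A$ | $\beta(a,e')$ | $8$ | $R(a,a')$ | $-8$ |
| $a^0$ | $\iota(e')-8$ | $-13$ | $-8$ | $-8$ |

**Fig. 1.** The extension of $R$ used in the proof of Lemma 1

Add $8$ to all scores. Suppose the actions after $a^0$ form a walk from $0$ to $v$ with count vector $x$, and that all $\mathit{bit}_i(x)$ lie in $\{0,1\}$. By (1), an edge $e$ has score $-2\partial_v(e)$, increased by $1-\mathit{bit}_i(x)$ if $e=\mathit{set}_i$ and by $\mathit{bit}_i(x)$ if $e=\mathit{carry}_i$. Guards have score at most $1$. Actions in $A$ have score at most $0$ until $\mathit{set}_{\ell+1}$ is played. Until then, the unique best response is $\mathit{tick}$ at vertex $0$, and at vertex $i$ it is $\mathit{set}_i$ if $\mathit{bit}_i(x)=0$ and $\mathit{carry}_i$ otherwise.

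The walk therefore counts in binary. It plays $\mathit{set}_{\ell+1}$ on reaching $2^\ell$, having played $\mathit{set}_i$ exactly $2^{\ell-i}$ times for $i\le\ell$. At this point the scores on $A$ are $b+4$, and all others are at most $2$. Playing an action in $A$ raises the scores on $A$ by at least $9$ and the others by at most $8$, so play remains in $A$.

Now let $(x,y)$ be a Nash equilibrium, let $y_E$ be the restriction of $y$ to the edges, and let $G=\max_f f(y_E)\ge0$. Against $y$, an edge earns at most $5G+6y(\text{guards})+4y(A)$, and the best guard earns $6G+7y(\text{guards})+8y(A)$. An edge can thus be a best response only if $y=y_E$ and $G=0$. In that case $y$ is a circulation with $y(\mathit{set}_{\ell+1})=0$ and $y(\mathit{set}_i)=y(\mathit{carry}_i)$ for $i\le\ell$. Downward induction on $i$ gives $y=0$, which is impossible.

Hence neither player uses edges. Against the remaining actions, every action in $A$ is strictly better than every guard, so $(x,y)$ is an equilibrium of $R$. Conversely, equilibria of $R$ survive because new actions earn at most $8$ against $A$. □

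We now construct the game $R$. Let $N=2^d$, $K=2Cd$, and $\lambda=2^{-K}$, where $C$ is an integer constant. Asymptotic notation refers to $d\to\infty$ and is uniform in the strategies involved. We write $O^*(z)$ for a quantity of absolute value at most $N^cz$, where $c$ is an absolute constant independent of $C$. We fix $C$ so large that all terms $O^*(\sqrt\lambda)$ below are $o(1)$.

The main set of actions, $S$, contains one idle action and two actions $u^+,u^-$ for each of $O(d)$ *variables* $u$. On $\mathbb R^S$ we use the linear forms
$$u(x)=x(u^+)-x(u^-),\qquad \bar u(x)=x(u^+)+x(u^-),\qquad m(x)=x(S).$$
Each variable comes with a linear form called its *residual*. The first variables are listed in Table 1.

| Variables | Residuals | Purpose |
|---|---|---|
| $c_2,\dots,c_{3d+2}$ | $4c_2-m$ and $2c_j-c_{j-1}$ | the constants $2^{-j}$ |
| $v_1,\dots,v_d$ | $\bar v_i-v_{i-1}-c_{2d+1-i}$ | the Klee–Minty cube |
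| $h_1,\dots,h_d$ | $2h_i-h_{i-1}-v_{i-1}$ | the second moment |

**Table 1.** Variables and their residuals, where $v_0=h_0=0$

The other variables form chains. A *chain* of length $\ell$ fed by a linear form $\varphi$ consists of new variables $u_1,\dots,u_\ell$ with residuals $r_j=2u_j-u_{j-1}$, where $u_0=\varphi$. We denote its last variable by $[\varphi]_\ell$, so that
$$[\varphi]_\ell=2^{-\ell}\varphi+\sum_{j=1}^{\ell}2^{j-\ell-1}r_j.\tag{2}$$
We introduce the five chains that appear in the definitions
$$g_1=[v_d]_{d+3}+c_{3d+2},\qquad g_2=c_3-[h_d]_{3d+3},$$
$$\alpha_1=[g_1]_K,\qquad \alpha_2=[g_2]_K,\qquad \theta=[c_{d+1}-v_d]_{K/2}.$$
With $r(x)$ the vector of all residuals, the payoff on $S$ is
$$\Phi(x,y)=\alpha_1(x)\alpha_1(y)+\alpha_2(x)\alpha_2(y)-r(x)\cdot r(y).$$
Every action $a\in S$ satisfies $\|r(a)\|_1\le6$ and $\|r(a)\|\le5$. The entries of $\Phi$ are therefore integers of absolute value at most $31$.

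To complete $R$, we add an action $\star$ and, for each residual $r_j$, two guards corresponding to the forms $f=\pm10r_j-\theta$. These satisfy $|f(a)|\le51$ for $a\in S$. The game is shown in Figure 2.

| | $a'\in S$ | guard $f'$ | $\star$ |
|---|---|---|---|
| $a\in S$ | $\Phi(a,a')$ | $f'(a)$ | $-1$ |
| guard $f$ | $f(a')$ | $52$ | $53$ |
| $\star$ | $-1$ | $53$ | $54$ |

**Fig. 2.** The game $R$ used in the proof of Theorem 1

We next split $\Phi$ into a penalty and an exponentially small objective. Let $\gamma=(2^{j-K-1})_{j=1}^K$, so that $\gamma\cdot\gamma<1/3$. For $i=1,2$, let $r^i$ be the vector of residuals of the chain ending in $\alpha_i$, and let
$$\rho^i=r^i-\frac{\lambda g_i}{1-\gamma\cdot\gamma}\,\gamma .$$
Let $\rho$ be obtained from $r$ by replacing $r^1,r^2$ with $\rho^1,\rho^2$. On $\Delta(S)$ we have $|g_i|\le1$ and hence $\|\rho-r\|\le\lambda$. By (2), $\alpha_i=\lambda g_i/(1-\gamma\cdot\gamma)+\gamma\cdot\rho^i$. When we substitute this into $\Phi$, the mixed terms cancel and leave
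$$\Phi(x,y)=\omega F(x,y)-\langle\rho(x),\rho(y)\rangle,\tag{3}$$
where
$$F(x,y)=64N^6\sum_{i=1,2}g_i(x)g_i(y),\qquad \omega=\frac{\lambda^2}{64N^6(1-\gamma\cdot\gamma)},$$
$$\langle\rho,\tilde\rho\rangle=\rho\cdot\tilde\rho-\sum_{i=1,2}(\gamma\cdot\rho^i)(\gamma\cdot\tilde\rho^i).$$
We have $\langle\rho,\rho\rangle\ge\frac23\,\rho\cdot\rho$. On $\Delta(S)\times\Delta(S)$ we have $F=O^*(1)$ and $|\omega F|\le3\lambda^2$.

The roles of mean, second moment, and variance are taken by
$$p=N^2v_d,\qquad q=\tfrac13(N^2-1)\,m+2N^3h_d,\qquad \sigma=q-p^2 .$$
Call $x\in\Delta(S)$ *nearly feasible* if $\|\rho(x)\|\le3\sqrt\lambda$.

**Lemma 2.** *For large $d$, the following hold.*

*(i) For every odd $j$ with $|j|<N$ there is $w^j\in\Delta(S)$ with $\rho(w^j)=0$, $p(w^j)=j$, and $\sigma(w^j)=0$.*

*(ii) Every vector $\xi$ with $\|\xi\|\le N^{-3}$ equals $\rho(w)$ for some $w\in\Delta(S)$.*

*(iii) Every $x\in\Delta(S)$ satisfies $\sigma(x)\ge-O^*(\|\rho(x)\|)$.*

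*(iv) There is a number $F_0>0$ such that all nearly feasible $x$ and $y$ satisfy $|p(x)|\le N$ and*
$$F(x,y)=F_0+2\big(p(x)+p(y)\big)-\tfrac12\big(p(x)-p(y)\big)^2-\tfrac12\big(\sigma(x)+\sigma(y)\big)+o(1).$$

*Proof.* Let $V_i=N^2v_i$ and $\bar V_i=N^2\bar v_i$. On $\Delta(S)$, Table 1 gives
$$\bar V_i=2^{i-1}+V_{i-1}+O^*(\|\rho\|),\qquad q=\sum_{i=1}^d\big(4^{i-1}+2^iV_{i-1}\big)+O^*(\|\rho\|).\tag{4}$$
Squaring the first equation and summing over $i$ yields
$$\sigma=\sum_{i=1}^d\big(\bar V_i^2-V_i^2\big)+O^*(\|\rho\|).\tag{5}$$
Since $|V_i|\le\bar V_i$, this proves (iii).

For (i), set $V_d=j$, $\bar V_i=|V_i|$, and $V_{i-1}=|V_i|-2^{i-1}$. By downward induction, $V_i$ is odd and $|V_i|<2^i$ for $i\ge1$, so that $V_0=0$ as required. With $m=1$, the equations $\rho=0$ determine the remaining variables one after another. The absolute values of the variables sum to at most $1/2$ for the $c_j$, to $1/8+o(1)$ for the chain ending in $\alpha_2$, and to $o(1)$ for all others. We can therefore put weight $|u|$ on $u^+$ or $u^-$, according to the sign of $u$, and the remaining probability on the idle action. By (5), $\sigma=0$.

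For (ii), set all $v_i=0$ and solve $\rho=\xi$ in the same way. Compared with the solution for $\xi=0$, each variable and each $\bar v_i$ changes by $O(N^{-3})$. Thus $\bar v_i\ge N^{-2}-O(N^{-3})>0$, and this weight can be split equally between $v_i^+$ and $v_i^-$. The weight outside the idle action is again at most $5/8+o(1)$.

For (iv), let $x$ be nearly feasible. By (4), $|V_i|\le2^i-1+o(1)$. Hence $|p|\le N$, $q=O(N^2)$, and $h_d=O(1/N)$. By (2),
$$8N^3g_1=p+2+O^*(\sqrt\lambda),\qquad 8N^3g_2=N^3-h_d+O^*(\sqrt\lambda).$$
The same holds for $y$, and so
$$F(x,y)=\big(p(x)+2\big)\big(p(y)+2\big)+N^6+\tfrac13(N^2-1)-\tfrac12\big(q(x)+q(y)\big)+o(1).$$
The claim follows by substituting $q=p^2+\sigma$. □

The variable $\theta$ is the tolerance of the guards, and it shrinks as $p$ grows. Indeed, let $\nu=\sqrt\lambda/N^2$. By (2) and Table 1, we have on $\Delta(S)$
$$\theta=\nu\,(N/2-p)+L,\qquad |L|\le2\|r\|,\tag{6}$$
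where $L$ is a linear combination of coordinates on which $r$ and $\rho$ agree.

**Lemma 3.** *For large $d$, the only Nash equilibrium of $R$ is $(\star,\star)$.*

*Proof.* Once $S$ is removed, $\star$ is strictly dominant. It therefore suffices to rule out an equilibrium $(x,y)$ with $x(S)>0$.

Against actions outside $S$, every guard is strictly better than every action in $S$. Hence $y(S)>0$. Let $\hat x,\hat y\in\Delta(S)$ be the normalized restrictions of $x$ and $y$. For the same reason, some $a\in S$ earns at least as much against $\hat y$ as every guard. By (2), $\Phi(a,\hat y)\le\lambda+7\|r(\hat y)\|$. By (6), the best guard earns at least $8\|r(\hat y)\|-\nu(N/2-p(\hat y))$. Thus
$$0\le\|r(\hat y)\|\le\lambda+\nu\big(N/2-p(\hat y)\big).$$
Since $|p|\le N^2$ on $\Delta(S)$ and $\lambda=o(\nu)$, it follows that $\hat y$ is nearly feasible and $p(\hat y)\le N/2+1$. The same argument applies to $\hat x$. By symmetry we may assume that $p(\hat x)\le p(\hat y)$.

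The distribution $\hat x$ maximizes $R(w,y)/y(S)$ over $w\in\Delta(S)$. By (6) and $\|r-\rho\|\le\lambda$, each guard form $f(w)$ is the sum of a constant, a linear function of $\rho(w)$, and $\nu(p(w)+o(1))$. Together with (3), this shows that $\hat x$ maximizes a function of the form
$$\omega F(w,\hat y)+\mu\big(p(w)+o(1)\big)+\Lambda\cdot\rho(w)\tag{7}$$
for some number $\mu\ge0$ and some vector $\Lambda$.

First compare $\hat x$ with a point $w$ satisfying $\rho(w)=N^{-3}\operatorname{sign}(\Lambda)$, which exists by Lemma 2(ii). This gives $(N^{-3}-3\sqrt\lambda)\|\Lambda\|_1\le O^*(\omega+\mu)$, and therefore $\Lambda\cdot\rho(\hat x)=o(\omega+\mu)$.

Now choose an odd $j$ with $1\le j-p(\hat y)\le3$. Then $|j|<N$, and we can compare $\hat x$ with $w^j$. The function $2z-z^2/2$ is at least $3/2$ on $[1,3]$ and at most $0$ for $z\le0$. By Lemma 2, it follows that $F(w^j,\hat y)-F(\hat x,\hat y)\ge3/2-o(1)$. Moreover $p(w^j)-p(\hat x)\ge1$. Replacing $\hat x$ by $w^j$ thus increases (7) by at least $\frac32\omega+\mu-o(\omega+\mu)>0$, a contradiction. □

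It remains to show that FP needs a very long time to leave $S$.

**Lemma 4.** *Let $T=\lambda^{-3}$, $b(a)=\lfloor T\cdot R(a,w^1)\rfloor$, and $J=\lfloor\sqrt N/16\rfloor$. For large $d$, the first $2^J$ actions of every run of $R$ from initial scores $b$ lie in $S$.*

*Proof.* Suppose that the first $t$ actions lie in $S$ and that $T+t\le2^JT$. We show that the next action lies in $S$. For $s\le t$, let $x^s$ count the first $s$ actions, and let $y_s=(Tw^1+x^s)/(T+s)\in\Delta(S)$. After $s$ steps, the score of an action $a$ is $\lfloor(T+s)R(a,y_s)\rfloor$.

For $s<t$, the action $a$ chosen in step $s+1$ thus satisfies $\Phi(a-y_s,y_s)\ge-1/(T+s)$. Since $y_{s+1}=y_s+(a-y_s)/(T+s+1)$ and $|\Phi(a-y_s,a-y_s)|\le124$, we get
$$\Phi(y_{s+1},y_{s+1})\ge\Phi(y_s,y_s)-\frac{126}{(T+s)(T+s+1)}.$$
The total loss is at most $126/T=o(\omega)$. Hence, for all $s\le t$,
$$\Phi(y_s,y_s)\ge\omega\big(F_0+4-o(1)\big)>0.\tag{8}$$
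By (3), this implies $\langle\rho(y_s),\rho(y_s)\rangle\le3\lambda^2$, so that $\|\rho(y_s)\|\le3\lambda$ and $\|r(y_s)\|\le4\lambda$. Lemma 2(iv) now gives $F(y_s,y_s)=F_0+4p(y_s)-\sigma(y_s)+o(1)$. Using (3) and (8) once more, we obtain $\sigma(y_s)\le4N$.

A small variance forces the mean to move slowly. Let $s<s'\le t$ with $T+s'\le2(T+s)$. Then $y_{s'}=(1-\tau)y_s+\tau z$ for some $z\in\Delta(S)$ and $0<\tau\le1/2$. As $p$ and $q$ are linear,
$$\sigma(y_{s'})=(1-\tau)\sigma(y_s)+\tau\sigma(z)+\frac{1-\tau}{\tau}\big(p(y_{s'})-p(y_s)\big)^2.$$
We have $\tau\|\rho(z)\|\le6\lambda$, so the first two terms are at least $-o(1)$ by Lemma 2(iii). Hence $|p(y_{s'})-p(y_s)|\le3\sqrt N$. At most $J$ such steps lead from $0$ to $t$, and therefore $p(y_t)\le1+3J\sqrt N\le N/4$.

By (6), every guard now earns at most $48\lambda-\nu N/4\le-\lambda$ against $y_t$, and $\star$ earns $-1$. All these actions have negative scores. By (8), some action in $S$ has a nonnegative score. □

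*Proof of Theorem 1.* We may assume that $k$ is large. Let $d=2k+8$, so that $J=2^k$. Add $60$ to all payoffs of $R$, which puts them in $\{9,\dots,114\}$. Shift the vector $b$ of Lemma 4 so that its maximum is $0$, and apply Lemma 1 with $\ell=3K+7$. The resulting game has $n=O(k)$ actions, and after adding $13$ its payoffs lie in $\{0,\dots,127\}$. The first statement follows from Lemmas 1, 3, and 4.

For the second statement, number the actions $0,\dots,n-1$ and multiply all payoffs by $n$. For each action $a$, add its number to the payoff of $(a,a^0)$, and keep the matrix symmetric. Then $a^0$ is still strictly dominated, so the equilibria are unchanged and $a^0$ is played only in the first round. After that round all scores are distinct modulo $n$. The learning sequence is thus tie-free, and it is a symmetric learning sequence of the original game. □

The initial profile need not be chosen by an adversary. If we add sufficiently many copies of $a^0$, but still $O(n)$, then two uniformly random initial actions are both copies of $a^0$ with probability $0.99$, and play continues as before. Note also that Lemma 1, applied to a game with one action, gives an exponential lower bound with constant payoffs *and* without ties.

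The payoffs in Theorem 1 cannot be restricted to $\{-1,0,1\}$. In such a common payoff game, if the initial profile is not an equilibrium, then some player's second action earns at least $0$ against the opponent's first. Either this pair is an equilibrium, or the opponent has a reply with the maximum payoff $1$. In both cases an equilibrium action is played in round two.

Simultaneous updating is essential as well. Suppose that the players update alternately and break ties lexicographically. After the second round, every change of action then raises the common payoff (cf. [5]). With payoffs in $\{0,\dots,U\}$, a profile that is played in round $t$ and is not an equilibrium is left within $O(Ut)$ rounds. For constant $U$, this variant thus reaches a pure equilibrium in a number of rounds that does not depend on $n$.

### 4.2 Games with Arbitrary Payoffs

Larger payoffs, asymmetry, and adversarial tie-breaking do not make matters substantially worse.

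**Theorem 2.** *In a common payoff game with at most $n$ actions per player and payoffs in $\{0,\dots,U\}$, where $U\ge1$, every learning sequence plays an equilibrium action within $(3nU)^{O(n4^n)}$ rounds.*

*Proof.* Let $Q=P/U$ and $\delta=(3nU)^{-10n}$. The *gap* of a pair of distributions $(x,y)$ is $\max_iQ(i,y)+\max_jQ(x,j)-2Q(x,y)$.

We first show that if the gap is at most $\delta$, then the support of $x$ contains an equilibrium action. Let $I$ and $J$ be the sets of actions with probability at least $\sqrt\delta$ under $x$ and $y$. Consider the linear program that minimizes $z$ over $x'\in\Delta(I)$ and $y'\in\Delta(J)$ subject to
$$P(i',y')-P(i,y')\le z,\qquad P(x',j')-P(x',j)\le z$$
for all $i\in I$, $j\in J$, and all $i',j'$. In $Q$, each action in $I$ or $J$ is within $\sqrt\delta$ of a best response. Moving the remaining probability into $I$ and $J$ thus gives a feasible solution with $z\le(2n+1)U\sqrt\delta<(3nU)^{-3n}$. By Cramer's rule, a positive optimum would be at least $1/((2n+1)!\,U^{2n+1})\ge(3nU)^{-3n}$. The optimum is therefore $0$, and an optimal solution is a Nash equilibrium.

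Now assume that no equilibrium action is played in the first $T$ rounds. Let $\alpha_t=\max_iQ(i,y^t)$, $\beta_t=\max_jQ(x^t,j)$, and $H_t=\alpha_t+\beta_t$. The lower convex hull of the points $(t,H_t)$ with $0\le t\le T$ has slopes in $[0,2]$. The segments with slopes in an interval $[\mu,\mu+\eta)$, if there are any, cover an interval $[s,t]$, which we call a *window of width $\eta$*.

For such a window, let $\ell=t-s$ be its length, and let $\bar x=(x^t-x^s)/\ell$ and $\bar y=(y^t-y^s)/\ell$. For $u\in\{s,t\}$, let
$$E_u=\big(\alpha_u-Q(\bar x,y^u)\big)+\big(\beta_u-Q(x^u,\bar y)\big)\ge0 .$$
By the definition of FP, $Q(x^{u+1},y^{u+1})-Q(x^u,y^u)\ge H_u$ for all $u$. Within the window, $H_u\ge H_s+\mu(u-s)$ and $H_t\le H_s+(\mu+\eta)\ell$. Bilinearity thus gives
$$E_s+E_t=H_s+H_t-\frac2\ell\big(Q(x^t,y^t)-Q(x^s,y^s)\big)\le H_s+H_t-\frac2\ell\sum_{u=s}^{t-1}H_u\le\eta\ell+2.\tag{9}$$

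Partition the slopes into at most $5/\delta$ consecutive intervals of length $\delta/2$, and call the resulting windows *epochs*. In an epoch, the gap of $(\bar x,\bar y)$ is at most $(E_t+2s)/\ell\le\delta/2+(2s+2)/\ell$. By our assumption this gap exceeds $\delta$, and so
$$t+1\le5(s+1)/\delta.\tag{10}$$

Let $\kappa=\delta/(20n)$, and call an epoch *long* if its length is at least $4\delta/\kappa^4$. We claim that there are at most $2\cdot4^n$ long epochs. A long epoch splits into at most $\delta/\kappa^2$ windows of width $\kappa^2/2$. Select one of them, say $[s,t]$, of length $\ell\ge4/\kappa^2$. Let $v=(\alpha_t-\alpha_s)/\ell$ and $v'=(\beta_t-\beta_s)/\ell$. Both lie in $[0,1]$, and $v+v'$ lies in the slope interval of the epoch. For every row $i$,
$$\ell\,\big(Q(i,\bar y)-v\big)=\big(\alpha_s-Q(i,y^s)\big)-\big(\alpha_t-Q(i,y^t)\big),$$
which is a difference of two nonnegative terms. The same holds for the columns, so (9) yields
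$$\sum_i\bar x(i)\,|Q(i,\bar y)-v|+\sum_j\bar y(j)\,|Q(\bar x,j)-v'|\le\kappa^2.\tag{11}$$

Define the *type* of the epoch as the pair of sets $\{i:\bar x(i)\ge\kappa\}$ and $\{j:\bar y(j)\ge\kappa\}$. For actions in these sets, the absolute values in (11) are at most $\kappa$. Consider a second long epoch of the same type, with data $\tilde x,\tilde y,\tilde v,\tilde v'$. Each of the four distributions has weight at most $n\kappa$ outside the sets of the type. Hence $Q(\tilde x,\bar y)$ is within $(n+1)\kappa$ of both $v$ and $\tilde v'$, and $Q(\bar x,\tilde y)$ is within $(n+1)\kappa$ of both $\tilde v$ and $v'$. Thus $v+v'$ and $\tilde v+\tilde v'$ differ by at most $4(n+1)\kappa<\delta/2$, so the two epochs have adjacent slope intervals. Each of the at most $4^n$ types therefore occurs at most twice, which proves the claim.

The other epochs have total length at most $20/\kappa^4$. By (10),
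$$T+1\le\big(1+20/\kappa^4\big)(5/\delta)^{2\cdot4^n}=(3nU)^{O(n4^n)}.\qquad\square$$

By Theorems 1 and 2, the worst case over $n\times n$ common payoff games is $2^{2^{\Theta(n)}}$ rounds, whether payoffs have seven bits or $2^n$ bits.

### 4.3 Games with Several Equilibria

The action promised by Theorem 2 may belong to an equilibrium that FP later abandons. One may ask for a similar bound for the equilibrium that is eventually reached, but none exists.

**Theorem 3.** *For symmetric common payoff games with payoffs in $\{0,\dots,35\}$ and a given initial profile whose learning sequence is tie-free, it is undecidable whether the empirical frequencies converge to the unique action profile with maximum payoff. Among the games where they do, the number of rounds before an action of this profile is played is not bounded by any computable function of the number of actions.*

*Proof.* It is undecidable whether a counter machine started with empty counters halts [13]. Each instruction of such a machine increments a counter, decrements a positive counter, tests a counter for zero, or halts. A test has two *branches*, one of which is its *zero branch*, and an increment or decrement has one. We assume that the initial instruction $v_0$ does not halt.

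Build a graph with a vertex for each instruction. For each branch $e$ from $v$ to $v'$, add a vertex $z_e$, an edge from $v$ to $z_e$ that we also call $e$, and an edge $\bar e$ from $z_e$ to $v'$. To each non-halting instruction $v$ and to each $z_e$, attach a cycle of length two through a new vertex. Call the first edges of these cycles $\mathit{up}_v$ and $\mathit{down}_e$.

Let $M(x)$ be the total weight of the branches. For a counter $i$, let $Z_i(x)$ be the weight of its zero branches, and $X_i(x)$ the weight of its increments minus that of its decrements. With sums ranging over the branches of $v$, let
$$A_v(x)=\sum_e\big(x(e)-x(\bar e)\big),\qquad B_v(x)=x(\mathit{up}_v)-\sum_ex(\mathit{down}_e).$$
For linear forms $\varphi$ and $\psi$, write $(\varphi\circ\psi)(x,y)=\varphi(x)\psi(y)+\psi(x)\varphi(y)$. The payoffs between edges are
$$P=4D+3W+3\sum_vA_v\circ B_v,\qquad\text{where}\quad W=-\tfrac12M\circ M-\sum_iZ_i\circ X_i .$$
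All entries of $W$ lie in $\{-2,-1,0\}$.

Add an action $\star$ that earns $4$ against edges entering a halting instruction, $0$ against all other edges, and $18$ against itself. Finally add an initial action $a^0$. Against $a^0$, an edge $e$ earns $\iota(e)-4\partial_{v_0}(e)-8$ with $\iota$ as in Table 2, $\star$ earns $-8$, and $a^0$ earns $-9$. Thus $\star$ strictly dominates $a^0$. All payoffs lie in $\{-17,\dots,18\}$, and only $(\star,\star)$ attains the maximum.

Add $8$ to all scores. Suppose the actions after $a^0$ form a walk from $v_0$ to $u$ with count vector $x$. By (1), the score of an edge $e$ is then $-4\partial_u(e)$ plus the value shown in Table 2.

| Edge | $\iota$ | Value |
|---|---|---|
| zero branch $e$ | $2$ | $3(W(e,x)+B_v(x))+2$ |
| other branch $e$ | $1$ | $3(W(e,x)+B_v(x))+1$ |
| $\bar e$ | $1$ | $1-3B_v(x)$ |
| $\mathit{up}_v$ | $0$ | $3A_v(x)$ |
| $\mathit{down}_e$ | $3$ | $3-3A_v(x)$ |
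| second edge of a cycle | $0$ | $0$ |

**Table 2.** Values of the edges in the proof of Theorem 3, where $e$ is a branch of $v$

Consider the walk that always takes the outgoing edge of largest value. Suppose that it arrives at a non-halting instruction $v$ with all forms $A$ and $B$ equal to zero. It traverses the cycle at $v$, raising $B_v$ by one each time, until $B_v(x)+\max_eW(e,x)=0$, where $e$ ranges over the branches of $v$. It then takes a maximizing branch. For a test of counter $i$, $W(e,x)$ equals $-M(x)-X_i(x)$ for the zero branch and $-M(x)$ for the other. The zero branch is therefore taken exactly if $X_i(x)=0$.

Now $A_v=1$, and the walk traverses the cycle at $z_e$ until $B_v=0$. It then takes $\bar e$, which restores $A_v=0$. The walk thus simulates the machine, with $X_i$ as the content of counter $i$, and never faces a tie.

Since $W$ has no positive entries, $W(e,x)+B_v(x)\le0$ holds throughout, as does $B_v(x)\ge0$. All values are therefore at most $3$, and the chosen edge has value at least $0$. So the chosen edge has score at least $4$, while $\star$ and the edges that do not leave the current vertex have score at most $3$. Hence FP follows this walk without ties.

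If the machine does not halt, $\star$ is never played. If it halts, the walk reaches a vertex without outgoing edges, the score of $\star$ becomes $4$, and $\star$ is played forever. This proves the first statement. A computable bound as in the second statement would allow us to decide halting by simulation. □

## 5 Conclusion

In two-player common payoff games with $n$ actions, fictitious play needs $2^{2^{\Theta(n)}}$ rounds in the worst case before it plays any equilibrium action. This is so even though payoffs are constant, the equilibrium is unique and pure, and a single pass over the matrix would find it. With several equilibria, the time needed to reach the eventual outcome has no computable bound. Identical interests therefore guarantee that FP approaches equilibrium, but not that it does so within any useful number of rounds.

Some questions remain open. Our doubly exponential bound needs either a common tie-breaking rule or payoffs of magnitude $O(n)$. With constant payoffs and no ties, we only have an exponential bound on the time until an equilibrium action is played. We also do not know the smallest range of payoffs for which Theorem 1 holds. Finally, our lower bounds rely on the two players moving in step, and it would be interesting to know whether doubly exponential delays can survive a small asymmetric perturbation of the payoffs.

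## References

1. J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
2. I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
3. G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. In *Proc. of 24th ACM Conference on Economics and Computation*, 2023.
4. E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.
5. U. Berger. Brown's original fictitious play. *Journal of Economic Theory*, 135:572–578, 2007.
6. F. Brandt, F. Fischer, and P. Harrenstein. On the rate of convergence of fictitious play. In *Proc. of 3rd International Symposium on Algorithmic Game Theory (SAGT)*, 2010.
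7. G. W. Brown. Iterative solutions of games by fictitious play. In T. C. Koopmans, editor, *Activity Analysis of Production and Allocation*, pages 374–376. Wiley, 1951.
8. V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior*, 63(2):621–641, 2008.
9. C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. In *Proc. of 55th FOCS*, pages 11–20, 2014.
10. K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.
11. B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.
12. V. Klee and G. J. Minty. How good is the simplex algorithm? In O. Shisha, editor, *Inequalities III*, pages 159–175. Academic Press, 1972.
13. M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
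14. D. Monderer and L. S. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory*, 68:258–265, 1996.
15. K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19(1):213–219, 1980.
16. I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential lower bounds for fictitious play in potential games. In *Advances in Neural Information Processing Systems 36*, 2023.
17. J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54(2):296–301, 1951.
18. L. Shapley. Some topics in two-person games. In *Advances in Game Theory*, volume 52 of *Annals of Mathematics Studies*, pages 1–29. Princeton University Press, 1964.
19. B. Swenson and S. Kar. On the exponential rate of convergence of fictitious play in potential games. In *Proc. of 55th Annual Allerton Conference on Communication, Control, and Computing*, pages 275–279, 2017.
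20. Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
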